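# Blind Free Deconvolution and Shrinkage of Large Noisy Symmetric Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the eigenvalues of a large symmetric matrix $\hat A=A_1+\dots+A_k+N$ reveal when the spectrum of no summand is known. Suppose that the limiting spectra of the $A_i$ are singular, for example discrete, and that the limiting spectrum of the noise $N$ is freely infinitely divisible. We prove that the limiting spectrum of $\hat A$ determines $k$ and the whole noise spectrum, and for $k\le2$ also the spectrum of each component, up to shifts and order. In particular, the free convolution of two singular measures determines both of them. This fails for three components, by an explicit example, but generic finitely supported spectra are determined for every $k$. For Wigner noise of unknown level we recover them by linear algebra at the optimal rate $1/n$. Applications include optimal eigenvalue shrinkage under unknown noise and identifiability of both spectra in a separable covariance model.

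## 1. Introduction

### 1.1. Problem and Assumptions

We observe one real symmetric $n\times n$ matrix
$$\hat A=A_1+\dots+A_k+N.$$
Here $A_1$ is a signal, $A_2,\dots,A_k$ are interfering signals and $N$ is noise. The empirical spectral distribution of $\hat A$ is denoted by $\hat\mu_n$.

**Assumptions 1.1.**

1. The dimension $n$ tends to infinity with $k$ fixed. The summands are independent, and all but at most one are orthogonally invariant in law.
2. Almost surely, the spectral distributions of $A_i$ and $N$ converge weakly to deterministic laws $H_i$ and $\nu$, and their eigenvalues eventually lie in a fixed interval $[-M,M]$.
3. Each $H_i$ is singular with respect to Lebesgue measure and is not a point mass.
4. The law $\nu$ is freely infinitely divisible.

The third assumption covers all discrete spectra. The fourth covers noise made of many small independent contributions, such as Wigner matrices, Wishart matrices with arbitrary weights, and their sums.

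By asymptotic freeness [9, 16], $\hat\mu_n$ converges almost surely to
$$\mu=H_1\boxplus\dots\boxplus H_k\boxplus\nu. \tag{1}$$
The problem of *blind free deconvolution* is to recover the right side of (1) from $\mu$. Our eventual goal is to estimate $h(A_1)$ for a continuous function $h$. Two ambiguities are unavoidable: the components can be reordered, and multiples of the identity can be moved between summands. We write $H\sim H'$ if $H'$ is a translate of $H$.

### 1.2. Our Contributions

1. We prove that $\mu$ always determines the noise law and the number of components. For $k\le2$ it determines the components. No genericity, moment or support conditions are needed.
2. For finitely supported components and any $k$, we prove that there are finitely many solutions, and generically only one. For $k=3$ uniqueness can fail, but only if the numbers of atoms are in the ratio $1:2:2$.
3. We give a consistent estimator when the noise spectrum is unknown. When only the level of Wigner noise is unknown, we give an algorithm with error $O_P(1/n)$ that needs no nonconvex optimization.
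4. We deduce that optimal shrinkage for $h(A_1)$ is possible without knowing the noise or the interference.
5. We prove the two-component theorem for free multiplicative convolution and for separable covariances.

### 1.3. Related Work

Optimal shrinkage under known rotationally invariant noise was derived in [7]. Lolas and Ying [15] treated general functions $h(A)$ under Wigner noise. They also showed that the noise level is identifiable if the signal spectrum has no semicircular free factor. That result concerns one component and one noise parameter, and it is our starting point. Spectrum recovery with known noise is studied in [2, 11, 14], among others.

The closest work is by Ying, who gave numerical methods for one finitely supported spectrum under noise of unknown level [24], and for several spectra drawn from a known one-parameter family [25]. We know of no earlier uniqueness theorem for the problem without such parametric restrictions.

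In the arithmetic of free convolution, finitely supported measures, and more generally singular ones, are known to be indecomposable [3, 6, 8]. Chistyakov and Götze [8] proved the existence of Khintchine-type factorizations. Factorizations are far from unique in general, since even the semicircle law has non-semicircular factors [5].

Several of our tools are classical. The study of rational functions by monodromy goes back to Ritt [22]; see [18] for finite Blaschke products. Lemma 7.1 is a form of the Iversen property of inner functions [19]. We use theorems of Neumann [17] and Scorza [23] on groups covered by subgroups. Describing a spectrum by a polynomial equation is the method of Rao and Edelman [21]; see also [1]. The new step is to turn an identity between free convolutions into an identity between indicator functions of subgroups.

### 1.4. Organization of the Paper

Section 2 recalls the transforms we need and attaches a permutation group to a family of singular measures. Section 3 states the uniqueness theorems. Section 4 treats estimation and shrinkage, and Section 5 treats multiplicative models. Examples are in Section 6 and proofs are in Section 7.

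## 2. Monodromy of Inverse Stieltjes Transforms

For a probability measure $H$ on $\mathbb R$, let $m_H(z)=\int(t-z)^{-1}dH(t)$ and $F_H=-1/m_H$. The function $F_H$ maps the upper half-plane $\mathbb C^+$ to itself. It satisfies $\operatorname{Im}F_H(z)\ge\operatorname{Im}z$, and $F_H(it)/(it)\to1$ as $t\to\infty$.

**Proposition 2.1** (Bercovici and Voiculescu [4]). *On a cone $\mathcal C=\{x+iy:|x|<y,\ y>y_0\}$, the function $F_H$ has a holomorphic right inverse*
$$\Phi_H(w)=w+\varphi_H(w),\qquad \varphi_H(w)=o(w)\ \text{ as } w\to\infty.$$
*The function $\varphi_H$ determines $H$, and $\varphi_{H\boxplus H'}=\varphi_H+\varphi_{H'}$ on a common cone. If $H$ is freely infinitely divisible, then $\varphi_H$ extends holomorphically to $\mathbb C^+$.*

Translating $H$ adds a real constant to $\varphi_H$. For compactly supported $H$ we have $\varphi_H(w)=\sum_{m\ge1}\kappa_mw^{1-m}$, where the $\kappa_m$ are the free cumulants.

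If $H$ is singular, then $F_H$ has real boundary values almost everywhere, that is, it is an inner function. A centered law $H$ consists of $d$ atoms exactly when
$$F_H(z)=z-\sum_{j=1}^{d-1}\frac{c_j}{z-b_j} \tag{2}$$
with $c_j>0$ and distinct real $b_j$. Its variance is then $\sum_jc_j$.

**Definition 2.1.** Finitely supported laws $H_1,\dots,H_k$ are *separated* if the sets of critical values of the $F_{H_i}$ in $\mathbb C^+$ are pairwise disjoint, or if the numbers of atoms are pairwise coprime.

For fixed numbers of atoms, the first condition holds outside a proper algebraic set of parameters. Indeed, it is the nonvanishing of certain resultants, and it can be achieved by dilating the $H_i$, which dilates their critical values.

Now fix singular laws $H_1,\dots,H_r$ and a common cone $\mathcal C$, and write $F_i,\Phi_i$ for their transforms.

**Definition 2.2.** An *$F_i$-lift* of a path $\gamma:[0,1]\to\mathbb C^+$ is a path $\tilde\gamma$ in $\mathbb C^+$ that avoids the critical points of $F_i$ and satisfies $F_i\circ\tilde\gamma=\gamma$. The path $\gamma$ is *regular* if, for every $i$, every $F_i$-preimage of $\gamma(0)$ starts a lift and every $F_i$-preimage of $\gamma(1)$ ends a lift.

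A lift is determined by either endpoint. A regular path therefore induces bijections between the fibres over its endpoints. For $w_0\in\mathcal C$ that is not a critical value of any $F_i$, put
$$X_i=\{z\in\mathbb C^+:F_i(z)=w_0\},\qquad x_i=\Phi_i(w_0)\in X_i.$$
Regular loops at $w_0$ can be concatenated and reversed. The tuples of permutations they induce thus form a group $\Gamma$, which acts on every $X_i$. Let $\Gamma_i$ be the stabilizer of $x_i$.

**Theorem 2.1.** *There is a polar set $E\subset\mathbb C^+$, containing all critical values of the $F_i$, such that the following hold for every $w_0\in\mathcal C\setminus E$.*

1. *For $w,w'\notin E$, regular paths are uniformly dense among the paths from $w$ to $w'$.*
2. *The group $\Gamma$ is transitive on each $X_i$. We have $|X_i|=d<\infty$ exactly when $H_i$ consists of $d$ atoms. Some $\theta\in\Gamma$ acts as a single cycle on every finite $X_i$.*
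3. *If $H_1,\dots,H_k$ are separated, where $k\le r$, then $\Gamma$ is transitive on $X_1\times\dots\times X_k$.*
4. *If $\Gamma_i=\Gamma_j$, then $H_i\sim H_j$.*

Polar sets have zero area, so $w_0$ can be taken arbitrarily far out in $\mathcal C$.

## 3. Main Results

In this section $H_1,\dots,H_k$ and $H_1',\dots,H_l'$ are arbitrary singular probability measures on $\mathbb R$, none of them a point mass. The laws $\nu,\nu'$ are freely infinitely divisible and may be point masses. We suppose that
$$H_1\boxplus\dots\boxplus H_k\boxplus\nu=H_1'\boxplus\dots\boxplus H_l'\boxplus\nu'. \tag{3}$$
We say that *the components agree* if $k=l$ and, after reordering, $H_i\sim H_i'$ for all $i$.

### 3.1. Arbitrary Singular Spectra

**Theorem 3.1.** *If (3) holds, then:*

1. *$\nu\sim\nu'$;*
2. *$k=l$;*
3. *if $k\le2$, the components agree.*

The idea is to continue the inverse transforms in (3) around a regular loop. The noise terms return to their starting values. Each $\Phi_i$ either returns to $x_i$, whose height is close to that of $w_0$, or arrives at a much lower point. Hence the same number of components must return on both sides. If $\Gamma_j'$ is the stabilizer attached to $H_j'$, this leads to
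$$\sum_{i=1}^k\mathbf 1_{\Gamma_i}=\sum_{j=1}^k\mathbf 1_{\Gamma_j'}\quad\text{on }\Gamma. \tag{4}$$
Part 3 then follows because no group is a union of two proper subgroups.

**Remark 3.1.** Part 3 has no classical analogue. The uniform law on $\{0,\dots,5\}$ is the ordinary convolution of the uniform laws on $\{0,1\}$ and $\{0,2,4\}$, and also of those on $\{0,3\}$ and $\{0,1,2\}$.

### 3.2. Finitely Supported Spectra

A group can be a union of three proper subgroups, and this produces exceptions when $k\ge3$.

**Theorem 3.2.** *Suppose that (3) holds and that $H_i$ consists of $d_i<\infty$ atoms for each $i$.*

1. *The $H_j'$ are finitely supported, and their numbers of atoms are $d_1,\dots,d_k$ in some order. Up to translation there are finitely many possibilities for them.*
2. *If $H_1,\dots,H_k$ are separated, the components agree.*
3. *If $k=3$, the components agree unless $(d_1,d_2,d_3)$ is a rearrangement of $(m,2m,2m)$ for some $m$.*

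The exception in part 3 occurs already for $m=2$; see Example 1 in Section 6.

## 4. Recovery of the Spectra and Blind Shrinkage

We return to Assumptions 1.1 and remove the translation ambiguity by taking all $H_i$ and $\nu$ centered. If $H_1$ alone has nonzero mean, that mean is estimated by $n^{-1}\operatorname{tr}\hat A$ and can be subtracted.

### 4.1. Spectrum Recovery: unknown noise spectrum

Let $\mathcal K_i$ be a weakly compact set of centered singular laws on $[-M,M]$ that contains $H_i$. Let $\mathcal N$ be the set of all centered freely infinitely divisible laws on $[-M,M]$. Choose $(\hat H_1,\dots,\hat H_k,\hat\nu)\in\prod_i\mathcal K_i\times\mathcal N$ to minimize the Wasserstein distance
$$W_1\big(\hat\mu_n,\ \hat H_1\boxplus\dots\boxplus\hat H_k\boxplus\hat\nu\big).$$

**Theorem 4.1.**

1. *Suppose that $k\le2$ or that the $H_i$ are separated. Then almost surely $\hat\nu\to\nu$ and, after reordering, $\hat H_i\to H_i$ weakly.*
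2. *Suppose that the $H_i$ are separated, that $H_i$ has $d_i$ atoms, and that $\mathcal K_i$ consists of the centered laws on $[-M,M]$ with at most $d_i$ atoms. There are $C,\alpha>0$, depending on the $H_i$ and $M$, such that almost surely, for large $n$, all atoms and weights are estimated with error at most $C\,W_1(\hat\mu_n,\mu)^\alpha$.*

### 4.2. Spectrum Recovery: Wigner noise of unknown level

Now let $\nu$ be semicircular with unknown variance $\sigma^2\ge0$. Let $H_i$ consist of $d_i$ atoms, with parameters $b_{ij},c_{ij}$ in (2). The following algorithm needs only an upper bound on $d_1\cdots d_k$. The norm of a polynomial means the Euclidean norm of its coefficients.

**Algorithm 4.1 (Blind Spectrum Recovery).**

1. Inputs: the eigenvalues of $\hat A$ and an integer $\bar D\ge d_1\cdots d_k$. Set $L=2\bar D^2$ and $\delta=n^{-1/2}$.
2. Compute the free cumulants $\hat\kappa_2,\dots,\hat\kappa_L$ of $\hat\mu_n$, and set $\hat U(s)=1+\sum_{m=2}^L\hat\kappa_ms^m$.
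3. For $D=1,\dots,\bar D$, use linear least squares to minimize the norm of $P(\hat U(s),s)$ modulo $s^{L+1}$ over real polynomials
$$P(u,s)=u^D+\sum_{m=1}^Dp_m(s)u^{D-m},\qquad \deg p_m\le2m. \tag{5}$$
Keep the minimizer $P$ for the first $D$ at which the minimum is at most $\delta$.
4. Expand $P(zs,s)$ in powers of $s$. Let $P_0(z)$ be the first coefficient of norm greater than $\delta$, and let $P_1(z)$ be the coefficient of the next power. Let $Q_0(z)$ be the first coefficient of norm greater than $\delta$ in $P(zs-1,s)$.
5. Split the roots of $P_0$ into classes, putting distinct roots $b,b'$ together when $|Q_0(b+b')|>\delta$.
6. For each root $b$ and each class $B$, set
$$t_b=\hat\kappa_2+\frac{P_1(b)}{P_0'(b)},\qquad v_B=\frac1{|B|+1}\sum_{b\in B}t_b.$$
7. Output: for each class $B$, the law with $F(z)=z-\sum_{b\in B}(t_b-v_B)/(z-b)$; and $\hat\sigma^2=(\hat\kappa_2-\sum_Bv_B)_+$.

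Call $(H_1,\dots,H_k)$ *generic* if it is separated, all the $b_{ij}$ are distinct, and no sum of two distinct poles of one component equals a sum of two poles of different components. This excludes only a subset of a proper algebraic set.

**Theorem 4.2.** *Suppose that $(H_1,\dots,H_k)$ is generic, and that each spectral moment of each summand is within $O_P(1/n)$ of its limit. With probability tending to one, Algorithm 4.1 returns $k$ laws with $d_1,\dots,d_k$ atoms. Their atoms and weights, and $\hat\sigma^2$, have error $O_P(1/n)$.*

**Remark 4.1.**

1. The moment hypothesis holds if each atom of $H_i$ of weight $p$ is an eigenvalue of $A_i$ of multiplicity $np+O(1)$, and $N$ is a Wigner matrix with all moments finite.
2. The rate is optimal. For Gaussian noise with $\sigma>0$, moving $\sigma$ or the atoms by $c/n$ changes the law of $\hat A$ by $O(c^2)$ in relative entropy, even when the eigenvectors of the $A_i$ are revealed.
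3. The theorem is asymptotic. The algorithm uses cumulants of high order, and we make no claim about its numerical conditioning at moderate $n$.

### 4.3. Blind Nonlinear Shrinkage

For continuous $f$ and $h$, put
$$\ell(f)=\lim_{n\to\infty}n^{-1}\|f(\hat A)-h(A_1)\|_F^2.$$
By asymptotic freeness this limit exists and depends only on $f$, $h$ and the laws in (1). Let $\hat f_q$ be the polynomial of degree at most $q$ that minimizes the same expression computed from estimated laws. Finding it is a linear least squares problem.

**Corollary 4.1.** *Exclude the noiseless case $k=1$, $\nu=\delta_0$. Suppose that the estimated laws have uniformly bounded supports and converge weakly almost surely, with $\hat H_1$ denoting the estimate of $H_1$. Then almost surely*
$$\lim_{q\to\infty}\lim_{n\to\infty}n^{-1}\|\hat f_q(\hat A)-h(A_1)\|_F^2=\inf_f\ell(f).$$

Under the hypotheses of Theorem 4.1, ignorance of the spectra therefore costs nothing in the limit, apart from the labels of the components.

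## 5. Products and Separable Covariances

Let $Z$ be a $p\times n$ matrix of independent standard Gaussians, with $p/n\to c\in(0,\infty)$. The separable covariance model is $Y=\Sigma_1^{1/2}Z\Sigma_2^{1/2}$. Suppose that the deterministic matrices $\Sigma_1,\Sigma_2$ have bounded norms and limiting spectra $H_1,H_2$. To fix the scale, let $\mathcal S$ be the set of singular laws with mean one and compact support in $(0,\infty)$.

**Theorem 5.1.** *Among pairs $H_1,H_2\in\mathcal S$:*

1. *the law $H_1\boxtimes H_2$ determines the unordered pair;*
2. *for known $c$, the limiting spectrum of $n^{-1}YY^\intercal$ determines the ordered pair if $c\ne1$, and the unordered pair if $c=1$.*

Thus the singular values of a single data matrix asymptotically identify both its row and its column covariance spectra.

## 6. Examples

**Example 1 (three components).** Put $J_a(z)=z-a^2/z$ and $T_\pm(z)=z-4/(z\pm3)$. These functions and their compositions have the form (2). Define centered laws by
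$$F_{H_1}=J_4\circ J_1,\qquad F_{H_2}=J_4\circ J_4,\qquad F_{H_3}=J_5,$$
$$F_{H_1'}=J_5\circ T_+,\qquad F_{H_2'}=J_5\circ T_-,\qquad F_{H_3'}=J_4.$$
Both triples have $4,4,2$ atoms. The variances are $17,32,25$ and $29,29,16$, so no $H_i$ is a translate of an $H_j'$. Nevertheless,
$$H_1\boxplus H_2\boxplus H_3=H_1'\boxplus H_2'\boxplus H_3'.$$

To check this, take $w$ large and positive, and set
$$p=\sqrt{w^2+64},\quad q=\sqrt{w^2+100},\quad x=\frac{w+p}2,\quad y=\frac{w+q}2.$$
Then $J_4(x)=J_5(y)=w$. Solving the remaining quadratics gives
$$\sum_i\Phi_{H_i}(w)=x+y+\tfrac12\left(\sqrt{x^2+4}+\sqrt{x^2+64}\right),$$
$$\sum_j\Phi_{H_j'}(w)=x+y+\tfrac12\left(\sqrt{y^2+6y+25}+\sqrt{y^2-6y+25}\right).$$
We have $(x^2+4)(x^2+64)=x^2q^2$ and $(y^2+25)^2-36y^2=y^2p^2$. The squares of the two bracketed expressions are therefore $2x^2+68+2xq$ and $2y^2+50+2yp$. Since $x^2=wx+16$ and $y^2=wy+25$, both equal $4xy+100$.

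**Example 2 (the algorithm for two atoms).** Let $k=1$ and $F_{H_1}(z)=z-c/(z-b)$. With exact cumulants, step 3 gives
$$P(u,s)=(u-\sigma^2s^2)^2-(1+bs)(u-\sigma^2s^2)+bs-cs^2.$$
Hence $P_0(z)=b-z$ and $P_1(z)=z^2-bz+\sigma^2-c$. Since $\kappa_2=\sigma^2+c$, we get $t_b=2c$ and $v_B=c$. The output is the correct triple $b,c,\sigma^2$.

**Example 3 (an atom is not enough).** The free Poisson law $\pi_\lambda$ of rate $\lambda<1$ has an atom at zero and an absolutely continuous part. We have $\pi_\lambda=\pi_t\boxplus\pi_{\lambda-t}$ for all $0<t<\lambda$. So singularity cannot be replaced by rank deficiency in Theorem 3.1.

## 7. Proofs

### 7.1. Proofs for Section 2

We use standard facts about planar Brownian motion [10], inner functions [12] and polar sets [20].

**Lemma 7.1.** *Let $F=F_H$ with $H$ singular. Let $\Delta$ be an open disc with closure in $\mathbb C^+$, and let $V$ be a connected component of $F^{-1}(\Delta)$. Then $\Delta\setminus F(V)$ is polar.*

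*Proof.* Start a Brownian motion $B$ at $z\in V$. A bounded holomorphic function converges along $B$ to its boundary value at the exit point from $\mathbb C^+$. Apply this to $(F-i)/(F+i)$, whose boundary values have modulus one almost everywhere. It follows that $B$ leaves $V$ before it reaches $\mathbb R$, and at that moment $F(B)\in\partial\Delta$.

By conformal invariance, $F(B)$ up to that moment is a time change of a Brownian motion from $F(z)$, run until it leaves $\Delta$. This motion stays in $F(V)$ until then. By Kakutani's theorem, it would hit any nonpolar compact subset of $\Delta$ with positive probability. Hence the $\sigma$-compact set $\Delta\setminus F(V)$ is polar. ∎

*Proof of Theorem 2.1.* Let $E$ consist of all critical values and all sets $\Delta\setminus F_i(V)$ from Lemma 7.1, for discs with rational center and radius. It is a countable union of polar sets, so it is polar.

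**(1)** The paths in $\mathbb C^+$ from $w$ to $w'$ form an open subset of a complete metric space, and hence a Baire space. Fix $i$ and a point $z$ with $F_i(z)=w$. Let $\mathcal O$ be the set of paths that have an $F_i$-lift from $z$.

A lift is given by finitely many local inverses of $F_i$, and these also lift all nearby paths. So $\mathcal O$ is open, and the endpoint of the lift is locally constant on $\mathcal O$.

To see that $\mathcal O$ is dense, take a path $\gamma$ and $\varepsilon>0$. Choose $0=t_0<\dots<t_m=1$ and rational discs $\Delta_j\supset\gamma([t_{j-1},t_j])$ of diameter less than $\varepsilon$. Choose $y_j\in(\Delta_j\cap\Delta_{j+1})\setminus E$ for $0<j<m$, and put $y_0=w$, $y_m=w'$, $z_0=z$.

Suppose that $z_{j-1}$ lies over $y_{j-1}$. Since $y_j\notin E$, the component of $F_i^{-1}(\Delta_j)$ containing $z_{j-1}$ also contains a point $z_j$ over $y_j$. Join these two points inside that component during $[t_{j-1},t_j]$, avoiding the discrete set of critical points. The image of the resulting path belongs to $\mathcal O$ and is within $\varepsilon$ of $\gamma$.

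The same argument applies to lifts with a given endpoint over $w'$. The fibres are countable, so Baire's theorem gives (1).

We record a consequence:

$(*)$ If $F_i(z)\notin E$, some regular path from $w_0$ has an $F_i$-lift from $x_i$ to $z$.

Indeed, join $x_i$ to $z$ while avoiding critical points, and approximate the image path by a regular one. The endpoint of the lift is unchanged.

**(2)** Transitivity follows from $(*)$. By (1), all fibres of $F_i$ over points outside $E$ have the same cardinality. Suppose that it is $d<\infty$. Frostman's theorem says that $(F_i-w)/(F_i-\bar w)$ is a Blaschke product for all $w$ outside a polar set. For such a $w\notin E$ it has $d$ simple zeros. Thus $F_i$ is rational of degree $d$, and $H_i$ consists of $d$ atoms. The converse follows from (2).

A function of the form (2) is an unbranched $d$-fold covering of the circle $\mathbb R\cup\{\infty\}$ by itself. Take a loop that goes from $w_0$ to a point near this circle, runs once around close to it, and returns the same way. Choose it to avoid the critical values of the rational $F_i$. It acts as a single cycle on every finite $X_i$. A nearby regular loop gives $\theta$.

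**(3)** If the $d_i$ are pairwise coprime, the powers of $\theta$ are transitive on the product.

Suppose instead that the sets of critical values are disjoint. The fundamental group of $\mathbb C^+$ minus their union is generated by loops that each encircle one critical value. A loop around a critical value of $F_i$ acts trivially on $X_j$ for $j\ne i$, $j\le k$. All these generators together act transitively on $X_i$, so those belonging to $F_i$ already do. This gives transitivity on the product. Each generator can be replaced by a nearby regular loop.

**(4)** Let $\Omega=\{z:F_i(z)\notin E\}$. Its complement in $\mathbb C^+$ is polar. For $z\in\Omega$, take a path as in $(*)$, and let $\phi(z)$ be the endpoint of its $F_j$-lift from $x_j$. Two choices of path differ by a loop whose action lies in $\Gamma_i=\Gamma_j$, so $\phi$ is well defined.

Let $\Delta$ be a small disc about $F_i(z)$. Let $g_i,g_j$ be the local inverses of $F_i,F_j$ on $\Delta$ through $z$ and $\phi(z)$. By (1), each $w\in\Delta\setminus E$ is reached from $F_i(z)$ by a regular path inside $\Delta$. Hence $\phi=g_j\circ F_i$ on $\Omega\cap g_i(\Delta)$.

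Since $\Omega$ is dense, these local expressions glue to a holomorphic map into $\mathbb C^+$, defined off a closed polar set. Such sets are removable for bounded holomorphic functions. After a Cayley transform, we see that $\phi$ extends to a holomorphic self-map of $\mathbb C^+$.

We have $\phi\circ\Phi_i=\Phi_j$ near $w_0$, and therefore on $\mathcal C$. Exchanging $i$ and $j$ gives an inverse of $\phi$, so $\phi$ is a real Möbius map. Since $\Phi_j(w)/\Phi_i(w)\to1$ at infinity, it is a translation. Thus $H_i\sim H_j$. ∎

### 7.2. Proofs for Section 3

**Lemma 7.2.** *If $z\ne z'$ and $F_H(z)=F_H(z')=w$, then $\operatorname{Im}z+\operatorname{Im}z'\le\operatorname{Im}w$.*

*Proof.* The Schwarz lemma gives
$$\left|\frac{F_H(it)-w}{F_H(it)-\bar w}\right|\le\left|\frac{it-z}{it-\bar z}\right|\left|\frac{it-z'}{it-\bar z'}\right|.$$
As $t\to\infty$, the left side is $1-2\operatorname{Im}w/t+o(1/t)$. The right side is $1-2(\operatorname{Im}z+\operatorname{Im}z')/t+o(1/t)$. ∎

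*Proof of Theorem 3.1.* We may assume $k+l\ge1$. Apply Theorem 2.1 to all $k+l$ singular laws, and use primes for the objects attached to the $H_j'$. By Proposition 2.1, on $\mathcal C$,
$$\sum_i\Phi_{H_i}(w)-\sum_j\Phi_{H_j'}(w)=\Psi(w),\qquad \Psi(w):=(k-l)w+\varphi_{\nu'}(w)-\varphi_\nu(w).$$
The function $\Psi$ is holomorphic on all of $\mathbb C^+$. Continue this identity along a regular path from $w_0$ to $w$. If the lifts from $x_i,x_j'$ end at $z_i,z_j'$, then
$$\sum_iz_i-\sum_jz_j'=\Psi(w). \tag{6}$$

**Step 1: the noise.** Every point on the left of (6) has imaginary part in $(0,\operatorname{Im}w]$. Hence
$$|\operatorname{Im}\Psi(w)|\le(k+l)\operatorname{Im}w$$
for $w\notin E$, and by continuity on $\mathbb C^+$. By Schwarz reflection, $\Psi$ extends to an entire function that is real on $\mathbb R$. Its imaginary part grows at most linearly, so $\Psi$ is affine. Since $\varphi_{\nu'}-\varphi_\nu=o(w)$ in $\mathcal C$, this difference is a real constant. This proves part 1.

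**Step 2: counting.** Put $\varepsilon=1/(2k+2l)$. Choose $w_0$ so far out that all $x_i,x_j'$ have imaginary part greater than $(1-\varepsilon)\operatorname{Im}w_0$. By Lemma 7.2, all other points of the fibres have imaginary part less than $\varepsilon\operatorname{Im}w_0$. Thus, for $g\in\Gamma$,
$$\left|\frac{\operatorname{Im}(gx_i)}{\operatorname{Im}w_0}-\mathbf 1_{\Gamma_i}(g)\right|<\varepsilon,$$
and likewise for the primed points.

By (6), $\sum_igx_i-\sum_jgx_j'$ does not depend on $g$. So the integer $\sum_i\mathbf 1_{\Gamma_i}(g)-\sum_j\mathbf 1_{\Gamma_j'}(g)$ differs from its value at the identity by less than $2\varepsilon(k+l)=1$. Therefore
$$\sum_i\mathbf 1_{\Gamma_i}-\sum_j\mathbf 1_{\Gamma_j'}=k-l\quad\text{on }\Gamma. \tag{7}$$

**Step 3: the number of components.** If $k\ne l$, then (7) shows that the stabilizers cover $\Gamma$. Neumann's lemma [17] says that a group covered by finitely many subgroups is covered by those among them that have finite index. A stabilizer of finite index corresponds to a finite fibre. That fibre has at least two points, since no component is a point mass, so the stabilizer does not contain $\theta$. This contradiction proves $k=l$, and (7) becomes (4).

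**Step 4: two components.** If $k=1$, then (4) says $\Gamma_1=\Gamma_1'$. If $k=2$, choose one of the four stabilizers that is maximal under inclusion, say $\Gamma_1$. By (4), $\Gamma_1\subset\Gamma_1'\cup\Gamma_2'$. No group is a union of two proper subgroups, so after relabeling $\Gamma_1\subset\Gamma_1'$. Maximality gives equality, and (4) then gives $\Gamma_2=\Gamma_2'$. Theorem 2.1(4) finishes the proof. ∎

*Proof of Theorem 3.2.* We keep the notation above. The set where the two sides of (4) equal $k$ is
$$\Gamma_0:=\bigcap_i\Gamma_i=\bigcap_j\Gamma_j'.$$
Its index in $\Gamma$ is at most $D=d_1\cdots d_k$.

**(1)** Each $\Gamma_j'$ has finite index $d_j'$, so $H_j'$ consists of $d_j'$ atoms. Evaluating (4) at $\theta^m$ gives
$$\#\{i:d_i\mid m\}=\#\{j:d_j'\mid m\}\qquad(m\ge1).$$
By induction on $m$, the two lists contain each integer equally often.

For finiteness, take any finite collection of factorizations and apply Theorem 2.1 to all their components at once. Every stabilizer is a union of cosets of $\Gamma_0$, so there are at most $2^D$ of them. By Theorem 2.1(4), at most $2^D$ components occur up to translation.

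**(2)** We may assume $k\ge2$. Put $\Lambda_i=\bigcap_{a\ne i}\Gamma_a$. By Theorem 2.1(3), $\Lambda_i$ is transitive on $X_i$.

By (4), each element of $\Lambda_i$ lies outside at most one $\Gamma_j'$, and some element lies outside exactly one. If two different $\Gamma_j'$ failed to contain $\Lambda_i$, then $\Lambda_i$ would be a union of two proper subgroups. So there is exactly one index $j(i)$ with $\Lambda_i\not\subset\Gamma_{j(i)}'$.

The map $i\mapsto j(i)$ is injective. To see this, let $a\ne i$, and take $g\in\Lambda_i\setminus\Gamma_i$ and $g'\in\Lambda_a\setminus\Gamma_a$. The product $gg'$ lies outside both $\Gamma_i$ and $\Gamma_a$. If $j(i)=j(a)$, it lies outside at most one $\Gamma_j'$, contradicting (4). Relabel so that $j(i)=i$.

The groups $\Lambda_a$ with $a\ne i$ generate $\Gamma_i$. Indeed, given $g\in\Gamma_i$, multiply it on the left successively by elements of these groups, each returning one coordinate to $x_a$. Coordinates already returned stay fixed, so the result lies in $\Gamma_0$, which is contained in every $\Lambda_a$. It follows that $\Gamma_i\subset\Gamma_i'$ for all $i$. By (4) these are equalities, and Theorem 2.1(4) applies.

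**(3)** Suppose that the components do not agree. Then no $\Gamma_i$ equals a $\Gamma_j'$, since otherwise we could cancel it in (4) and apply Step 4.

We use Scorza's theorem [23]: if a group is a union of three proper subgroups, then each has index two, any two meet in the same normal subgroup, and the quotient by that subgroup is the Klein four-group.

Call a stabilizer *full* if it is contained in none of the three on the other side of (4). If $\Gamma_i$ is full, Scorza's theorem applies to the subgroups $\Gamma_i\cap\Gamma_j'$. It shows that $\Gamma_i/\Gamma_0$ is a Klein group and that $[\Gamma_i\cap\Gamma_j':\Gamma_0]=2$ for each $j$. Both sides of (4) then equal one on $\Gamma_i\setminus\Gamma_0$, so $\Gamma_i\cap\Gamma_a=\Gamma_0$ for $a\ne i$. The same holds with the sides exchanged.

A maximal stabilizer is full. By (1) we may exchange the sides, so assume that $\Gamma_1$ is full. Each $\Gamma_j'$ meets $\Gamma_1\setminus\Gamma_0$, and hence lies in neither $\Gamma_2$ nor $\Gamma_3$. Thus either $\Gamma_j'$ is full, or it lies in $\Gamma_1$ and $[\Gamma_j':\Gamma_0]=2$.

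If no $\Gamma_j'$ were full, both sides of (4) would vanish off $\Gamma_1$, giving $\Gamma_2=\Gamma_3=\Gamma_0$. The indices of $\Gamma_0$ in the stabilizers would be $(4,1,1)$ and $(2,2,2)$, contrary to (1). So some $\Gamma_j'$ is full. By symmetry, each $\Gamma_i$ is full or satisfies $[\Gamma_i:\Gamma_0]=2$. If neither $\Gamma_2$ nor $\Gamma_3$ is full, the indices are $(4,2,2)$ and the numbers of atoms are $(m,2m,2m)$.

It remains to exclude the case where two of the $\Gamma_i$ are full. Each $\Gamma_j'$ then contains at least three cosets of $\Gamma_0$, so it is full. By symmetry all six stabilizers are full.

Let $G$ be the group they generate; $\Gamma_0$ is normal in $G$. Let $g_{ij}$ be the nontrivial element of $(\Gamma_i\cap\Gamma_j')/\Gamma_0$. Each row and each column of the array $(g_{ij})$ lists the three involutions of a Klein group. Hence
$$g_{11}g_{12}g_{21}g_{22}=g_{13}g_{23}=g_{33}=g_{31}g_{32}=g_{11}g_{21}g_{12}g_{22}.$$
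So $g_{12}$ and $g_{21}$ commute. Permuting rows and columns shows that $G/\Gamma_0$ is abelian. Therefore $G/\Gamma_1$ is a group, and it contains a copy of the Klein group $\Gamma_2/\Gamma_0$.

On the other hand, $\Gamma=\langle\theta\rangle\Gamma_1$, so $G=(G\cap\langle\theta\rangle)\Gamma_1$ and $G/\Gamma_1$ is cyclic. This is a contradiction. ∎

### 7.3. Proofs for Section 4

*Proof of Theorem 4.1.* For $\nu'\in\mathcal N$, the free Lévy–Khintchine formula [4] reads $\varphi_{\nu'}(w)=\int(w-t)^{-1}d\rho(t)$, where $\rho$ is a positive measure whose mass is the variance of $\nu'$. Hence
$$|\varphi_{\nu'}(w)|\le M^2/\operatorname{Im}w. \tag{8}$$

**(1)** Free infinite divisibility is preserved under weak limits, so the parameter set is compact. Free convolution is continuous on it. Put $\varepsilon=W_1(\hat\mu_n,\mu)$, which tends to zero almost surely. The fitted convolution $\mu'$ satisfies $W_1(\mu',\mu)\le2\varepsilon$.

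Every limit point of the estimates is therefore a factorization of $\mu$. By Theorem 3.1(2), none of its $k$ components is a point mass. By Theorems 3.1 and 3.2(2) and the centering, it is the true factorization up to order.

**(2)** Reorder so that $\hat H_i\to H_i$. Eventually $\hat H_i$ has at least $d_i$ atoms. The total number is at most $\sum_i d_i$, so it has exactly $d_i$. The coefficients of $F_{\hat H_i}$ then converge to those of $F_{H_i}$.

The laws $\mu'$ and $\mu$ have uniformly bounded supports. Their Stieltjes transforms differ by $O(\varepsilon)$ far from these supports. On a fixed disc about a fixed distant point $w_0$, it follows that
$$\Phi_{\mu'}-\Phi_\mu=\sum_i(\Phi_{\hat H_i}-\Phi_{H_i})+\varphi_{\hat\nu}-\varphi_\nu=O(\varepsilon). \tag{9}$$

Fix $i$ and $x\in X_i$. By Theorem 2.1(3), there is a loop avoiding the critical values that moves $x_i$ to $x$ and fixes $x_a$ for $a\ne i$. For large $n$, the function in (9) continues along a fixed chain of discs covering this loop. It is uniformly bounded there, by (8). Repeated use of the three-circles theorem shows that it is $O(\varepsilon^\alpha)$ at the end of the loop, for some fixed $\alpha\in(0,1]$.

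Let $\hat x$ denote the solution of $F_{\hat H_i}(z)=w_0$ near $x$. Subtracting the values at the two ends of the loop gives
$$\hat x=x+\zeta+O(\varepsilon^\alpha)\quad\text{for all }x\in X_i,\qquad \zeta:=\hat x_i-x_i.$$

Write $F_{H_i}=R/Q$, with real monic polynomials of degrees $d_i$ and $d_i-1$. Then
$$\prod_{x\in X_i}(z-x)=R(z)-w_0Q(z). \tag{10}$$
In particular $\sum_x\operatorname{Im}x=\operatorname{Im}w_0$. The same holds for $\hat H_i$, so $\operatorname{Im}\zeta=O(\varepsilon^\alpha)$.

The real and imaginary parts of the coefficients in (10) determine $R$ and $Q$ linearly. The atoms are the simple roots of $R$, and the weights are the residues of $Q/R$. So $\hat H_i$ agrees with the translate of $H_i$ by $\operatorname{Re}\zeta$, up to $O(\varepsilon^\alpha)$ in atoms and weights. Both laws are centered, so $\operatorname{Re}\zeta=O(\varepsilon^\alpha)$ as well. ∎

*Proof of Theorem 4.2.* Put $D=d_1\cdots d_k$ and $v_i=\sum_jc_{ij}$. Let $\kappa_m$ be the free cumulants of $\mu$, so that $\kappa_2=\sigma^2+\sum_iv_i$.

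**Step 1: the polynomial.** For each of the $D$ choices $\mathbf z=(z_1,\dots,z_k)$ of solutions of $F_{H_i}(z_i)=1/s$, set
$$U_{\mathbf z}(s)=s\sum_iz_i-(k-1)+\sigma^2s^2.$$
By (2), the solutions near $s=0$ are the principal one, $z_i=1/s+v_is+O(s^2)$, and the others, $z_i=b_{ij}-c_{ij}s+O(s^2)$. Let $I$ be the set of indices $i$ at which a nonprincipal solution $j_i$ is chosen. Then
$$U_{\mathbf z}(s)=1-|I|+s\sum_{i\in I}b_{ij_i}+s^2\Big(\kappa_2-\sum_{i\in I}(v_i+c_{ij_i})\Big)+O(s^3). \tag{11}$$
By Proposition 2.1, the choice $I=\emptyset$ gives $U(s)=1+\sum_{m\ge2}\kappa_ms^m$.

Define $P^*(u,s)=\prod_{\mathbf z}(u-U_{\mathbf z}(s))$. Its coefficients are rational in $s$, by symmetry. Every branch is bounded on bounded sets and is $O(s^2)$ at infinity. So $P^*$ is a polynomial of the form (5).

By Theorem 2.1(3), analytic continuation permutes the choices $\mathbf z$ transitively. The $D$ branches are distinct. Otherwise continuation would make a branch with $I\ne\emptyset$ equal to $U$, contrary to (11).

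**Step 2: the linear system.** Let $\mathcal V$ be the span of the monomials $u^as^b$ with $a<D$ and $2a+b\le2D$. We claim that the linear map
$$Q\mapsto Q(U(s),s)\bmod s^{L+1}$$
is injective on $\mathcal V$.

Suppose that $Q$ is in its kernel. As in Step 1, $\prod_{\mathbf z}Q(U_{\mathbf z}(s),s)$ is a polynomial of degree at most $2D^2\le L$. It is $O(s^{L+1})$ at zero, so it vanishes identically. Then $Q$ vanishes on one branch, and by transitivity on all $D$ of them. Since $\deg_uQ<D$, we get $Q=0$.

All candidates in step 3 of the algorithm with degree less than $D$ lie in $\mathcal V$ and have norm at least one. Their residuals are thus bounded away from zero, also after a small perturbation of the cumulants. At degree $D$, the candidates form the affine space $P^*+\mathcal V$. The least squares problem has full column rank and the exact solution $P^*$. Its solution and residual are therefore Lipschitz functions of the cumulants near their true values.

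**Step 3: reading off the parameters.** By (11), the first nonzero coefficient $P_0$ of $P^*(zs,s)$ is a constant multiple of $\prod_{i,j}(z-b_{ij})$. Its roots are simple. The solution of $P^*(zs,s)=0$ through $b_{ij}$ is
$$z=b_{ij}+(\kappa_2-v_i-c_{ij})s+O(s^2).$$
Its slope equals $-P_1(b_{ij})/P_0'(b_{ij})$, so $t_{b_{ij}}=v_i+c_{ij}$.

Likewise, the roots of $Q_0$ are the sums $b_{ij}+b_{i'j'}$ with $i\ne i'$. By genericity, two distinct poles $b,b'$ belong to the same component exactly when $Q_0(b+b')\ne0$. Finally, $\sum_jt_{b_{ij}}=(d_i-1)v_i+v_i=d_iv_i$. The formulas in the algorithm therefore return the exact parameters from the exact cumulants.

**Step 4: sampling error.** Condition on the spectra of the summands, on the event that they lie in $[-M,M]$. We may take their eigenbases to be independent and Haar distributed on $SO(n)$.

By the orthogonal Weingarten expansion [9], the conditional mean of $n^{-1}\operatorname{tr}\hat A^m$ is within $O(1/n)$ of the $m$-th moment of the free convolution of those spectra. As a function of the eigenbases, $n^{-1}\operatorname{tr}\hat A^m$ is $O(n^{-1/2})$-Lipschitz in Frobenius norm. The Poincaré constant of $SO(n)$ is $O(1/n)$ [13], so the conditional variance is $O(n^{-2})$. Hence $\hat\kappa_m=\kappa_m+O_P(1/n)$ for $2\le m\le L$.

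Every tested quantity that vanishes for the exact cumulants is thus $O_P(1/n)=o_P(\delta)$. The others stay bounded away from zero. All threshold decisions are therefore correct with probability tending to one.

The coefficient of $s^e$ in $P(zs,s)$ has degree at most $e$, and the exact $P_0$ attains this degree. So the computed $P_0$ has the correct degree, and its roots are real and within $O_P(1/n)$ of the $b_{ij}$. The remaining operations are locally Lipschitz. ∎

*Proof of Corollary 4.1.* Let $a_1,\dots,a_k,b$ be free variables with laws $H_1,\dots,H_k,\nu$ under a trace $\tau$, and let $y$ be their sum. Then $\ell(f)=\tau[(f(y)-h(a_1))^2]$.

The law $\mu$ has infinite support. Otherwise Theorem 3.1, with $H_1'=\mu$ and $\nu'=\delta_0$, would put us in the excluded case. The Gram matrix $(\tau[y^{i+j}])_{0\le i,j\le q}$ is therefore invertible.

Its entries, and the numbers $\tau[y^jh(a_1)]$, depend continuously on the laws. Hence the coefficients of $\hat f_q$ converge to those of the minimizer $f_q$ of $\ell$ in degree at most $q$. The inner limit is $\ell(f_q)$. Polynomials are dense in $L^2(\mu)$, so $\ell(f_q)$ decreases to $\inf_f\ell(f)$. ∎

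### 7.4. Proofs for Section 5

*Proof of Theorem 5.1.* The $S$-transform of $H_1\boxtimes H_2$ is $S_{H_1}(u)S_{H_2}(u)$. That of the limiting spectrum of $n^{-1}YY^\intercal$ is $S_{H_1}(u)S_{H_2}(cu)/(1+cu)$, because $n^{-1}Z\Sigma_2Z^\intercal$ has a compound free Poisson limit and is asymptotically free from $\Sigma_1$ [16]. In both parts we thus know $S_{H_1}(u)S_{H_2}(cu)$, with $c=1$ in part 1.

Let $\tau_1$ be the probability measure $t\,dH_1(t)$, and let $\tau_2$ be the dilation by $c$ of $t\,dH_2(t)$. Both are singular. The definition of the $S$-transform gives
$$S_{H_1}(1/w)=\frac{1+w}{\Phi_{\tau_1}(w)},\qquad S_{H_2}(c/w)=\frac{c+w}{\Phi_{\tau_2}(w)}.$$
If a second pair $H_1',H_2'$ gives the same data, then
$$\Phi_{\tau_1}\Phi_{\tau_2}=\Phi_{\tau_1'}\Phi_{\tau_2'}. \tag{12}$$
Apply Theorem 2.1 to these four laws. Continuing (12) gives $(gx_1)(gx_2)=(gx_1')(gx_2')$ for all $g\in\Gamma$.

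The supports are compact in $(0,\infty)$. So for small $\eta>0$, each of the four functions $F$ is bounded on $|z|\le\eta$ and injective on $|z|>1/\eta$. If $|w_0|$ is large, each principal point has modulus between $|w_0|/2$ and $2|w_0|$. All other points of the fibres have modulus in $[\eta,1/\eta]$. Comparing moduli gives (4) with $k=2$.

By Step 4 in the proof of Theorem 3.1, after possibly exchanging $\tau_1'$ and $\tau_2'$, we have $\Phi_{\tau_i'}=\Phi_{\tau_i}+s_i$ with real $s_i$. Substituting in (12),
$$s_2\Phi_{\tau_1}+s_1\Phi_{\tau_2}+s_1s_2=0.$$
The leading term at infinity gives $s_2=-s_1$. If $s_1=0$, the pairs coincide. Otherwise $\Phi_{\tau_2}=\Phi_{\tau_1}+s_1$, so $\tau_1'=\tau_2$ and $\tau_2'=\tau_1$.

Thus the unordered pair $\{\tau_1,\tau_2\}$ is determined. Since $\int t^{-1}d\tau_1=1$ and $\int t^{-1}d\tau_2=1/c$, the order is also determined when $c\ne1$. ∎
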